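# U-STATISTICS OF GROWING ORDER UNDER LONG-RANGE DEPENDENCE: THE CRITICAL EXPONENT FOR THE REDUCTION PRINCIPLE

Claude

*Autonomous unpublished manuscript*

Consider a standardized stationary Gaussian sequence $(X_j)$ with regularly varying covariances $r(j)=j^{-D}L(j)$, and a function $G$ whose level sets have Hermite rank $m<1/D$. Dehling and Taqqu showed that a single Hermite sum governs $U$-statistics of fixed order in the $G(X_j)$. We ask how fast the order $k$ may grow with the sample size $N$, for arbitrary kernels bounded by 1. The normalization suggests $k=O(r(N)^{-m})$. We prove a reduction principle in that range when the spectral measure is not singular, and in the range $k=O(r(N)^{-\min(m,2)})$ in general. The exponent 2 cannot be raised. For every $D<1/2$ and every $m<1/D$ we construct an example with $r(j)\sim Cj^{-D}$ in which $U$-statistics of order $N^{2D}\log^8N$ have any prescribed limit law on $[-1,1]$, independent of the Hermite limit.

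*Key words and phrases.* $U$-statistics of growing order, long-range dependence, Hermite rank, reduction principle, Salem sets.

## 1. Introduction.

For a symmetric measurable function $h:\mathbf R^k\to[-1,1]$, called a *kernel of order* $k$, put

$$U_N(h)=\binom Nk^{-1}\sum_{1\le j_1<\dots<j_k\le N}h(Y_{j_1},\dots,Y_{j_k}).$$

If the $Y_j$ are i.i.d., the variance of $U_N(h)$ is at most $k/N$. Hence $k$ and $h$ may change with $N$, and $U_N(h)$ stays close to its mean as long as $k=o(N)$. For symmetric statistics of unbounded order in independent variables, see Dynkin and Mandelbaum (1983) and Frees (1989). They arise whenever a procedure is averaged over subsamples [Bühlmann and Yu (2002)].

Under long-range dependence, Dehling and Taqqu (1989) found a separation of variables. To first order, the empirical process is a fixed function times one random variable, and degenerate $U$-statistics converge to multiples of powers of that variable. Other kernels and processes are treated by Dehling and Taqqu (1991), Hsing and Wu (2004), Lévy-Leduc et al. (2011) and Beutner and Zähle (2014), always with $k$ fixed. We determine the exponent of the largest order at which the separation of variables survives under the original hypotheses. We know of no earlier result on this question.

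Throughout, $(X_j)_{j\in\mathbf Z}$ is a centered stationary Gaussian sequence whose covariances satisfy

$$r(0)=1,\qquad r(j)=j^{-D}L(j)\quad(j\ge1),\qquad 0<D<1,\tag{1.1}$$

with $L$ slowly varying and eventually positive. The observations are $Y_j=G(X_j)$, with $G$ measurable, and $F$ is their distribution function. Let $\gamma$ be the $N(0,1)$ law, $\phi$ its density, and $e_q=H_q/\sqrt{q!}$ the orthonormal Hermite polynomials. The *rank* $m$ of $G$ is the least $q\ge1$ for which $E1\{Y_1\le x\}e_q(X_1)$ does not vanish identically in $x$. Write

$$J(x)=E1\{Y_1\le x\}e_m(X_1),\qquad \bar e_q=\frac1N\sum_{j=1}^Ne_q(X_j),\qquad \sigma_N^2=E\bar e_m^2 .$$

If $mD<1$, then $\sigma_N^2\asymp r(N)^m$, and $\bar e_m/\sigma_N$ converges in law to the value $Z_m$ of the Hermite process at time 1 [Dobrushin and Major (1979), Taqqu (1979)]. By Theorem 3.1 of Dehling and Taqqu (1989), the empirical distribution function equals $F+\bar e_mJ+o_P(\sigma_N)$ uniformly.

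For a signed measure $Q$ we abbreviate $Q^k(h)=\int h\,dQ^{\otimes k}$. The natural approximation to $U_N(h)$ is

$$(F+\bar e_mJ)^k(h)=\sum_{l=0}^k\binom kl a_l(h)\,\bar e_m^{\,l},\qquad a_l(h)=\int h\;dJ^{\otimes l}\,dF^{\otimes(k-l)}.\tag{1.2}$$

The products $\prod_{i\in S}e_m(x_i)$, $S\subset\{1,\dots,k\}$, are orthonormal under $\gamma^{\otimes k}$. Bessel's inequality gives $\binom kl a_l(h)^2\le1$, and so

$$\Big|\binom kl a_l(h)\,\bar e_m^{\,l}\Big|\le\frac{(\sqrt k\,|\bar e_m|)^l}{\sqrt{l!}}.\tag{1.3}$$

Thus the natural scale of the fluctuations is $\sqrt k\,\sigma_N$. All terms of (1.2) can contribute at once when $k\asymp r(N)^{-m}$, and one expects the approximation to hold up to that order.

**THEOREM 1.1.** *Assume* (1.1), *and let $G$ have rank $m<1/D$. Let $h_N$ be any kernels of orders $k=k_N$, where*

$$k=O\big(r(N)^{-\min(m,2)}\big).\tag{1.4}$$

*Then*

$$U_N(h_N)=(F+\bar e_mJ)^k(h_N)+o_P(\sqrt k\,\sigma_N).\tag{1.5}$$

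*If the spectral measure of $(X_j)$ has a nonzero absolutely continuous part, then* (1.4) *can be relaxed to $k=O(r(N)^{-m})$.*

Our second theorem shows that the 2 in (1.4) is a true barrier. It needs a mild condition on $G$.

**DEFINITION.** $G$ is *regular* if there is a constant $C$ with the following property. For each $l\ge1$, the line can be divided into finitely many Borel *cells* of $F$-measure at most $2^{-l}$, so that the cell containing $G(x)$ is, up to a null set, a step function of $x$ with at most $C^l$ jumps.

**THEOREM 1.2.** *For each $0<D<1/2$ there is a sequence satisfying* (1.1), *with $L$ tending to a positive constant, for which the following holds. Let $G$ be regular, let*

$$N^{2D}\log^8N\le k\le N,$$

*and let $\pi$ be any probability law on $[-1,1]$. Let $W_N$ be any random vectors of fixed dimension which are functions of $(X_j)$ and converge in law to some $W$. Then there are kernels $h_N$ of order $k$ such that*

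$$(U_N(h_N),W_N)\to(\vartheta,W)\quad\text{in law},$$

*where $\vartheta$ has law $\pi$ and is independent of $W$. At the same time, $F^k(h_N)$ and $(F+\bar e_mJ)^k(h_N)$ tend to $0$ in probability.*

One may take $W_N=\bar e_m/\sigma_N$ when $mD<1$. Hence no other centering, and no other function of $\bar e_m$, can repair (1.5).

For $3\le m<1/D$ the transition is abrupt. In this example, every statistic of order $O(N^{2D})$ lies within $O_P(N^{-(m-2)D/2})$ of $F^k(h_N)$. A logarithmic factor later, fluctuations of size one appear, although $k$ is still far below $N^{mD}$.

**EXAMPLE 1.** A function consisting of finitely many strictly monotone pieces is regular, with quantile intervals as cells. This includes $G(x)=x$, of rank 1, and $G(x)=x^2$, of rank 2.

**EXAMPLE 2.** There are regular functions of every rank $m$. [Functions of arbitrarily high rank were first found by Dehling and Taqqu (1989, 1992).]

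We use the theorem of Hobby and Rice (1965): for any $m$ integrable functions on the line, some $\pm1$-valued step function with at most $m$ sign changes is orthogonal to all of them. Applied to $1_Ae_q\phi$, $0\le q<m$, it splits a set $A$ into two parts, each carrying half of each of these $m$ integrals.

Start from $A=\mathbf R$ and iterate. After $l$ rounds and at most $m2^l$ cuts, we have $2^l$ sets of $\gamma$-measure $2^{-l}$, each orthogonal to $e_1,\dots,e_{m-1}$. Let the $l$th binary digit of $G(x)$ record the part into which $x$ falls in round $l$. Then $G(X_1)$ is uniform on $[0,1]$, and $G$ is regular and has rank at least $m$. The first step function is not orthogonal to the polynomial whose simple zeros are its sign changes. That polynomial has degree at most $m$, so the rank is exactly $m$.

**REMARK.** The exponent 2 has a spectral explanation. A measure whose Fourier transform decays like $j^{-D}$ can live on a set of dimension $2D$ [Salem (1951)]. A sample of length $N$ then has only about $N^{2D}$ degrees of freedom, and a slightly larger subsample reveals nearly all the other values. The main difficulty in Theorem 1.1 is to exclude any such effect at the order $r(N)^{-2}$ itself, using nothing but (1.1).

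Some limits of our results should be noted. The power of the logarithm in Theorem 1.2 has not been optimized. We treat bounded kernels and no time parameter. For degenerate kernels of fixed order, the corollaries of Dehling and Taqqu (1989) are more precise than (1.5).

*Structure of the paper.* Limit laws are derived in Section 2. Section 3 proves a mean-square reduction principle that is uniform in the kernel and its order. Theorems 1.1 and 1.2 are proved in Sections 4 and 5.

## 2. Applications to limit laws.

**COROLLARY 1.** *In the setting of Theorem* 1.1, *suppose that $k\sigma_N^2\to\lambda$ and that $k^{l/2}a_l(h_N)\to b_l$ for every $l\ge0$, where $a_l=0$ for $l>k$.*

(i) *If $\lambda=0$, then $(U_N(h_N)-F^k(h_N))/(\sqrt k\,\sigma_N)\to b_1Z_m$ in law.*

(ii) *If $0<\lambda<\infty$, then $U_N(h_N)\to\sum_{l\ge0}b_l(\sqrt\lambda\,Z_m)^l/l!$ in law.*

**PROOF.** Use (1.5) and pass to the limit in (1.2) term by term. The tail of the sum is controlled by (1.3). □

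**COROLLARY 2.** *Fix $m$ and $0<D<1/m$. Relation* (1.5) *holds for all sequences satisfying* (1.1), *all $G$ of rank $m$ and all kernels of order $O(\sigma_N^{-2})$ if and only if $m\le2$.*

**PROOF.** Sufficiency is Theorem 1.1. For $m\ge3$, apply Theorem 1.2 to Example 2, and note that $N^{2D}\log^8N=o(N^{mD})$. □

**REMARK.** The von Mises statistic $V_N(h)$, the average of $h$ over all $N^k$ index vectors, satisfies $|V_N(h)-U_N(h)|\le k^2/N$. So Corollary 1(ii) also holds for $V_N$ when $mD<1/2$. It fails when $mD>1/2$ and $F$ is continuous. Indeed, let $h_N$ be the indicator that its arguments are distinct. Then $b_0=1$ and all other $b_l$ vanish, whereas $V_N(h_N)\to0$.

## 3. A reduction principle uniform in the order.

In this section we keep all Hermite terms up to $p=[1/D]$ and make no assumption on $G$. Since $E\bar e_q^2=N^{-2}\sum_{i,j\le N}r(i-j)^q$,

$$E\bar e_q^2\le CN^{-D/2}\quad(q\ge1),\qquad E\bar e_q^2\le C/N\quad(q>p).\tag{3.1}$$

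The constant $C$ may change from line to line, and $N$ is always large. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ both in $L^2(\gamma)$ and in the Hilbert space $\mathcal H$ spanned by the $X_j$. For the standard Gaussian facts used below, see Janson (1997).

For $t\in\mathbf R^p$ let $u_t=\sum_{q=1}^pt_qe_q$. Truncate $u_t$ at $\pm\frac12$, add 1, and normalize to obtain a probability density $g_t$ with respect to $\gamma$. Then

$$\tfrac13\le g_t\le3,\qquad \|g_t-g_{t'}\|\le C|t-t'|,\qquad \|g_t-1-u_t\|\le C_s|t|^s\quad(s\ge1).\tag{3.2}$$

The last bound holds because truncation changes $u_t$ by at most $|2u_t|^s$. Let $t$ be $\bar e=(\bar e_1,\dots,\bar e_p)$ or a conditional expectation of $\bar e$. By (3.1), (3.2) and the equivalence of moments of Gaussian polynomials,

$$E\|g_t-1-u_t\|^2=O(N^{-2}).\tag{3.3}$$

Let $\tilde F_N$ be the law of $G$ under $g_{\bar e}\,d\gamma$.

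Call a sequence of positive integers $n=n_N$ *admissible* if $n\le N^{1-\delta}$ for some $\delta>0$ and all large $N$, and if one of the following holds:

(a) $n\sum_{|j|<N}r(j)^2=O(N)$;

(b) the spectral measure has a nonzero absolutely continuous part.

**THEOREM 3.1.** *If* (1.1) *holds and $n$ is admissible, then*

$$\sup\ \frac nk\,E\big(U_N(h)-\tilde F_N^k(h)\big)^2\to0,$$

*where the supremum is over all $G$, all $k\le N$ and all kernels $h$ of order $k$.*

For $D<1/2$, condition (a) reads $n=O(r(N)^{-2})$. Section 5 will show that $\tilde F_N$, too, fails in the example of Theorem 1.2. So $2D$ is the critical exponent for this approximation at every rank, including $m=1$.

We shall compare a random subsample of size $n$ with a conditionally i.i.d. sample. Relative entropy is a familiar tool for such comparisons [Gavalakis and Kontoyiannis (2021)], and Han and Niles-Weed (2024) obtain one for observations that contain independent noise. Under (1.1) there need be no such noise. The next two lemmas supply a substitute.

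**LEMMA 3.1.** *There are $\varepsilon_N\to0$ and orthogonal projections $\Pi_0=\Pi_{0,N}$ in $\mathcal H$ such that the vectors $v_j=X_j-\Pi_0X_j$ satisfy*

$$\sum_{j=1}^N\langle u,v_j\rangle^2\le\varepsilon_N\frac Nn\|u\|^2,\qquad u\in\mathcal H.\tag{3.4}$$

*Moreover, for each $s$ there is $c_s>0$ such that, for large $N$, the Gram matrix of any $s$ or fewer of $v_1,\dots,v_N$ has all its eigenvalues at least $c_s$.*

**PROOF.** First, the Gram matrix property holds for any nonzero stationary sequence whose covariances tend to 0. Otherwise there would be index sets of a fixed size whose smallest eigenvalues tend to 0. Along a subsequence, each difference of indices is constant or diverges. The matrices then converge to a block diagonal matrix whose blocks are covariance matrices of finite index sets. These blocks are nonsingular, because the spectral measure has no atoms. This is a contradiction.

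In case (b), choose a symmetric set of frequencies of positive Lebesgue measure which carries no singular mass and on which the spectral density is positive and bounded. Let $I-\Pi_0$ be the corresponding spectral projection. Then $(v_j)$ is stationary with a bounded spectral density. Both assertions follow, with $\varepsilon_N=Cn/N$.

In case (a) we may assume $\sum r(j)^2=\infty$, since otherwise (b) holds. Put $\Sigma u=N^{-1}\sum_{j=1}^N\langle u,X_j\rangle X_j$. Fix $\varepsilon>0$, and let $\Pi_0$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $\varepsilon/n$. Then (3.4) holds with $\varepsilon$ in place of $\varepsilon_N$, and $\|\Pi_0u\|^2\le(n/\varepsilon)\langle\Sigma u,u\rangle$.

For fixed $l$ we have $r(j+l)/r(j)\to1$ as $|j|\to\infty$. Therefore, by (a),

$$\max_{1\le i\le N}\|\Pi_0(X_i-X_{i+l})\|^2\le\frac n{\varepsilon N}\sum_{|j|<N}\big(r(j)-r(j+l)\big)^2\to0.$$

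Averaging over $1\le l\le b$ gives

$$\limsup_N\max_{1\le i\le N}\|\Pi_0X_i\|\le\|X_1+\dots+X_b\|/b,$$

and the right side tends to 0 as $b\to\infty$. Hence $\max_i\|\Pi_0X_i\|\to0$. This remains true if $\varepsilon=\varepsilon_N$ tends to 0 slowly enough. The Gram matrix property now passes from the $X_j$ to the $v_j$. □

Draw $I_1,\dots,I_n$ from $\{1,\dots,N\}$ uniformly without replacement, independently of $(X_j)$. An index is *free at time* $a$ if it is not among $I_1,\dots,I_a$. Let $\Pi_a$ project onto the span of $\Pi_0\mathcal H$ and $X_{I_1},\dots,X_{I_a}$, and put $v_j(a)=X_j-\Pi_aX_j$.

The next lemma is related to the bounds for random Gram matrices in Tropp (2008). Those bounds lose a logarithm and require all correlations to be small, which we cannot afford here.

**LEMMA 3.2.** *There is $c>0$ such that, with probability $1-O(N^{-3})$, the following holds for all $0\le a\le n$:*

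$$\|\alpha v_i(a)+\beta v_j(a)\|^2\ge c(\alpha^2+\beta^2)\quad\text{for all free } i\ne j\text{ and all real }\alpha,\beta.\tag{3.5}$$

**PROOF.** Let $\|u\|\le1$, and suppose that $|\langle u,X_j\rangle|\ge\eta$ for $s$ indices $j$. Sum over these indices with suitable signs. Since $|r(j)|\le C(1+|j|)^{-D/2}$,

$$s\eta\le\Big\|\sum\pm X_j\Big\|\le Cs^{1-D/4},$$

so that $s\le C\eta^{-4/D}$.

Take $\eta=N^{-\delta D/8}$. Call two distinct free indices $i,j$ *neighbors at time* $a$ if $|\langle v_i(a),v_j(a)\rangle|\ge\eta$. We have

$$\langle v_i(a),v_j(a)\rangle=\langle v_i(a),v_j\rangle=\langle v_i(a),X_j\rangle.\tag{3.6}$$

So at any time an index has at most $B=CN^{\delta/2}$ neighbors.

*Large inner products.* Define clusters by $\mathcal C_j(0)=\{j\}$ and

$$\mathcal C_j(a+1)=\mathcal C_j(a)\cup\mathcal C_{I_{a+1}}(a)$$

if $j$ and $I_{a+1}$ are neighbors at time $a$. Otherwise leave $\mathcal C_j$ unchanged. The cluster of an index no longer changes once that index is drawn. By induction on $a$,

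$$l\in\mathcal C_j(a),\ l\ne j\quad\Longrightarrow\quad l\text{ is not free at time }a\text{ and }\mathcal C_l(a)\subset\mathcal C_j(a).\tag{3.7}$$

Let $R_b(a)$ be the number of $j$ with $|\mathcal C_j(a)|\ge2^b$. It is nondecreasing in $a$. For $b\ge1$, the cluster of $j$ can reach size $2^b$ at time $a+1$ only if $j$ and $I_{a+1}$ are neighbors and one of them has a cluster of size at least $2^{b-1}$. There are at most $2BR_{b-1}(a)$ such ordered pairs, and each free index is drawn with probability at most $2/N$. Since $R_0=N$ and $R_b(0)=0$,

$$ER_b(n)\le\frac{4Bn}N\,ER_{b-1}(n)\le N(CN^{-\delta/2})^b.$$

Fix $b\ge8/\delta$ and put $s=2^{b+1}$. With probability $1-O(N^{-3})$, every cluster has fewer than $s/2$ elements.

*Small inner products.* For each $j$ let

$$T_j=\sum_{a<n}z_{j,a}^2\,1\{|z_{j,a}|<\eta\},\qquad z_{j,a}=\langle v_j(a),v_{I_{a+1}}(a)\rangle.$$

Each summand is at most $\eta^2$. By (3.4) and (3.6), its conditional mean given $I_1,\dots,I_a$ is at most $2\varepsilon_N/n$. As $e^x\le1+2x$ on $[0,1]$, we get $E\exp(T_j/\eta^2)\le\exp(4\varepsilon_N/\eta^2)$. Thus

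$$\max_jT_j\le4\varepsilon_N+\eta$$

with probability at least $1-Ne^{-1/\eta}$.

*Conclusion.* On the intersection of these two events we prove (3.5) by induction on $a$, with $c=c_s/2$. Assume it at all times before $a$. Then the vectors

$$w_t=v_{I_t}(t-1)/\|v_{I_t}(t-1)\|,\qquad1\le t\le a,$$

are orthonormal, and the denominators are at least $\sqrt c$.

Let $i\ne j$ be free at time $a$, and put $S=\mathcal C_i(a)\cup\mathcal C_j(a)$, so that $|S|\le s$. Suppose $l\in S$ and $I_t\notin S$, where $t\le a$. By (3.7), $l$ and $I_t$ were not neighbors at time $t-1$. Hence $|z_{l,t-1}|<\eta$. (If $l$ had already been drawn, then $z_{l,t-1}=0$.) Consequently,

$$\sum_{t\le a:\,I_t\notin S}\langle v_l,w_t\rangle^2\le T_l/c .$$

Remove from each $v_l$, $l\in S$, its components along these $w_t$, and call the result $v_l'$. The eigenvalues of the Gram matrix of the $v_l'$ are at least $c_s-s(4\varepsilon_N+\eta)/c\ge c$.

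The $|S|-2$ vectors $v_l'$ with $l\ne i,j$ are therefore linearly independent. They lie in the span of the $|S|-2$ vectors $w_t$ with $I_t\in S$, so they span that space. It follows that $\alpha v_i(a)+\beta v_j(a)$ equals $\alpha v_i'+\beta v_j'$ plus a linear combination of the other $v_l'$. This gives (3.5). □

Let $\tau$ be the first $a\le n$ at which (3.5) fails, with $\tau=\infty$ if there is none. Let $\mathcal F_0$ be the $\sigma$-field generated by $\Pi_0\mathcal H$, and let $\mathcal F_a$ be generated by $\mathcal F_0$ and the pairs $(I_t,X_{I_t})$, $t\le a$. Put

$$t^0=E(\bar e\mid\mathcal F_0),\qquad g^0=g_{t^0}.$$

On $\{a<\tau\}$, the conditional law of $X_{I_{a+1}}$ given $\mathcal F_a$ is a finite mixture of normal laws with variances in $[c,1]$. It has a density $f_a\in L^2(\gamma)$ with respect to $\gamma$.

**LEMMA 3.3.** *We have $E|\bar e-t^0|^2=o(1/n)$ and, uniformly in $a<n$,*

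$$E\big[\|f_a-g^0\|^2;\ a<\tau\big]=o(1/n).$$

**PROOF.** Let $\Pi\ge\Pi_0$ be a nonrandom orthogonal projection and $\mathcal F$ the $\sigma$-field generated by its range. Let $S\subset\{1,\dots,N\}$ satisfy $|S|\ge N/2$ and $\|\Pi X_j\|^2\le\kappa$ for $j\in S$. We claim that for $q\ge1$,

$$E\Big(\frac1{|S|}\sum_{j\in S}\big[E(e_q(X_j)\mid\mathcal F)-E(e_q(X_j)\mid\mathcal F_0)\big]\Big)^2\le\frac{2q\kappa^{q-1}\varepsilon_N}n.\tag{3.8}$$

Let $A$ and $B$ be the Gram matrices of the $\Pi X_j$ and of the $\Pi_0X_j$, $j\in S$. The left side of (3.8) equals

$$|S|^{-2}\sum_{i,j}(A_{ij}^q-B_{ij}^q)=|S|^{-2}\operatorname{tr}\big((A-B)K\big),\qquad K_{ij}=\sum_{l=0}^{q-1}A_{ij}^lB_{ij}^{q-1-l}.$$

By Schur's product theorem $K$ is positive semidefinite, and its trace is at most $|S|q\kappa^{q-1}$. The matrix $A-B$ is the Gram matrix of the $\Pi v_j$, so its norm is at most $\varepsilon_NN/n$ by (3.4). This proves (3.8). Taking $\Pi=I$, $\kappa=1$ and $S=\{1,\dots,N\}$ gives the first assertion.

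The $q$th Hermite coefficient of $f_a$ is the average of $E(e_q(X_j)\mid\mathcal F_a)$ over the free indices. We pass from $f_a$ to $g^0$ in four steps and record the mean squared $L^2(\gamma)$ error of each.

First replace $\mathcal F_a$ by $\mathcal F_0$. Apply (3.8) conditionally on $I_1,\dots,I_a$, with $\kappa=1-c$, and sum over $q$. The error on $\{a<\tau\}$ is $O(\varepsilon_N/n)$.

Next average over all indices instead of the free ones. For any numbers $y_j$, the variance formula for sampling without replacement gives

$$E\Big(\frac1{N-a}\sum_{j\text{ free}}y_j-\frac1N\sum_{j=1}^Ny_j\Big)^2\le\frac1{N^2}\sum_{j=1}^Ny_j^2.\tag{3.9}$$

The variable $E(e_q(X_j)\mid\mathcal F_0)$ has second moment $\|\Pi_0X_j\|^{2q}\le(1-c)^q$. So this error is $O(1/N)$.

The coefficients are now $E(\bar e_q\mid\mathcal F_0)$. Discard those with $q>p$. By (3.1), the error is at most

$$\sum_{q>p}\min\big(C/N,(1-c)^q\big)=O(N^{-1}\log N).$$

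What remains is $1+u_{t^0}$, which we replace by $g^0$ using (3.3). All four errors are $o(1/n)$. □

**PROOF OF THEOREM 3.1.** We regard kernels as functions of the Gaussian arguments, by composing with $G$. Set $\xi_{a+1}=X_{I_{a+1}}$ if $a<\tau$. Otherwise draw $\xi_{a+1}$ from $g^0d\gamma$ using fresh randomness.

Let $\mathcal K$ be the relative entropy of the conditional law of $\xi=(\xi_1,\dots,\xi_n)$ given $\mathcal F_0$, with respect to $(g^0\gamma)^{\otimes n}$. We use the chain rule, convexity, and the bound $\int f\log(f/g)\le\int(f-g)^2/g$. With Lemma 3.3 they give

$$E\mathcal K\le3\sum_{a<n}E\big[\|f_a-g^0\|^2;\ a<\tau\big]\to0.$$

Let $k\le n$ and $\theta=(g^0\gamma)^k(h)$, and let $U_n$ be the $U$-statistic with kernel $h$ in $n$ variables. Under $(g^0\gamma)^{\otimes n}$, the inequality of Hoeffding (1963) for $U$-statistics gives

$$P(|U_n-\theta|\ge x)\le2e^{-[n/k]x^2/2}\le2e^{-nx^2/(4k)}.$$

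So $\exp\{n(U_n-\theta)^2/(8k)\}$ has mean at most 3 under that law. For laws $P,Q$ with relative entropy $\mathcal K$ one has $E_P\Psi\le\mathcal K+\log E_Qe^\Psi$. Therefore

$$E(U_n(\xi)-\theta)^2\le\frac{8k}n(\log3+E\mathcal K).$$

Now $U_N(h)$ is the conditional expectation of $U_n(X_{I_1},\dots,X_{I_n})$ given the whole sequence $X=(X_j)$, and $\theta$ is a function of $X$. By Jensen's inequality and Lemma 3.2,

$$E(U_N(h)-\theta)^2\le9k/n+O(N^{-3}).$$

The Hellinger bound for product measures and (3.2) give

$$|\tilde F_N^k(h)-\theta|\le2\sqrt k\,\big\|\sqrt{g_{\bar e}}-\sqrt{g^0}\big\|\le C\sqrt k\,|\bar e-t^0|.$$

By Lemma 3.3, the right side has second moment $o(k/n)$.

For $k>n$ the quantity in the theorem is trivially at most 4. Hence the upper limit of the supremum is at most 9, for every admissible sequence. Since $An$ is admissible for every fixed integer $A\ge1$, the upper limit for $n$ is at most $9/A$, and so it is 0. □

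## 4. Proof of Theorem 1.1.

Write $h=h_N$. Let $E_G$ denote conditional expectation given $G$ in $L^2(\gamma)$. Then $E_Ge_q=0$ for $1\le q<m$. Also $E\bar e_q^2=o(\sigma_N^2)$ for $q>m$. By (3.3),

$$E\|E_Gg_{\bar e}-1-\bar e_mE_Ge_m\|^2=o(\sigma_N^2),\qquad E\|E_Gg^0-1\|^2=O(\sigma_N^2).\tag{4.1}$$

For functions $u,u'$ of mean zero,

$$\|(1+u)^{\otimes k}-(1+u')^{\otimes k}\|\le\sqrt k\,\|u-u'\|\exp\{k\max(\|u\|^2,\|u'\|^2)\}.\tag{4.2}$$

To see this, put $w=u-u'$. At a point $z$ of the segment from $u'$ to $u$, the derivative of $(1+z)^{\otimes k}$ in the direction $w$ has squared norm

$$k\|w\|^2(1+\|z\|^2)^{k-1}+k(k-1)\langle w,z\rangle^2(1+\|z\|^2)^{k-2}\le k\|w\|^2e^{2k\|z\|^2}.$$

Since $k\sigma_N^2=O(1)$ in all cases of the theorem, (4.1) and (4.2) imply

$$\tilde F_N^k(h)=(F+\bar e_mJ)^k(h)+o_P(\sqrt k\,\sigma_N).\tag{4.3}$$

If $m\le2$, or if (b) holds, then $n=\lceil\sigma_N^{-2}\rceil$ is admissible. In these cases Theorem 3.1 and (4.3) give (1.5).

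It remains to treat $m\ge3$ under (1.4). Here $k\sigma_N^2\to0$, and we need a smaller error than Theorem 3.1 provides. By (1.3), it suffices to show that

$$U_N(h)=F^k(h)+k\,a_1(h)\,\bar e_m+o_P(\sqrt k\,\sigma_N).\tag{4.4}$$

Choose an admissible $n\ge k$ with $n\asymp r(N)^{-2}$, and keep the notation of Section 3. Let $M_a$ be the integral of $h$ against $\gamma$ in its last $k-a$ variables. For $0\le a<k$ put

$$\psi_a(x)=M_{a+1}(\xi_1,\dots,\xi_a,x)-M_a(\xi_1,\dots,\xi_a).$$

Then $|\psi_a|\le2$, and $\psi_a$ is a centered function of $G(x)$. In particular it is orthogonal to $e_0,\dots,e_{m-1}$.

*Step 1: the size of the increments.* Let $\varphi_a$ be the image under $E_G$ of the conditional density of $\xi_{a+1}$ given the past. That density is $f_a$ if $a<\tau$ and $g^0$ otherwise. By Lemma 3.3 and (4.1), $\sum_{a<k}E\|\varphi_a-1\|^2\to0$. Evaluating the $M_a$ at $\xi$ and telescoping, we find

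$$1\ge E(M_k^2-M_0^2)=\sum_aE\!\int(\psi_a^2+2M_a\psi_a)\varphi_a\,d\gamma\ge\sum_aE\big(\|\psi_a\|^2-4\|\psi_a\|\,\|\varphi_a-1\|\big).$$

As $4xy\le x^2/2+8y^2$, it follows that

$$\sum_{a<k}E\|\psi_a\|^2\le2+o(1).\tag{4.5}$$

*Step 2: reduction of one increment.* Let $A_a\psi$ be the average of $\psi(X_j)$ over the indices free at time $a$. We claim that, uniformly in $a<k$,

$$E\big[\,|A_a\psi_a-\langle\psi_a,e_m\rangle\bar e_m|;\ a<\tau\big]\le o(\sigma_N)\big(E\|\psi_a\|^2+1/n\big)^{1/2}.\tag{4.6}$$

Let $\beta=(1-mD)/2$ and fix an integer $d\ge\max(m,3/\beta)$. Divide $[-\log N,\log N]$ into equal intervals of length $\asymp N^{-\beta}$. Let $\mathcal E$ be the space of functions which are polynomials of degree at most $d$ on each interval and vanish elsewhere. Its dimension is $O(N^\beta\log N)=o(N\sigma_N^2)$.

Write $\psi_a1_{[-\log N,\log N]}=\psi'+\psi''$, where $\psi'\in\mathcal E$ and $\psi''\perp\mathcal E$ in $L^2(\gamma)$. Then $\psi''$ is orthogonal to $e_0,\dots,e_m$. Define

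$$\Lambda\psi=A_a\psi-\sum_{q=0}^m\langle\psi,e_q\rangle\bar e_q .$$

The expression inside the absolute value in (4.6) is $\Lambda\psi_a$. By the Gaussian tail bound, it equals $\Lambda\psi'+A_a\psi''$ up to an error of $O(N^{-2})$ in $L^1$.

For a nonrandom $\psi$ of norm 1, (3.1) and (3.9) give

$$E(\Lambda\psi)^2\le\sum_{m<q\le p}\langle\psi,e_q\rangle^2E\bar e_q^2+C/N.$$

Sum this over an orthonormal basis of $\mathcal E$. It shows that the norm of $\Lambda$ on $\mathcal E$ has second moment $o(\sigma_N^2)$. By the Cauchy–Schwarz inequality, $\Lambda\psi'$ obeys the bound in (4.6).

Now consider $\psi''$. On each interval $\phi$ varies by a bounded factor, so $|\psi'|$ and $|\psi''|$ are bounded by a constant. Let $\phi_c$ be the $N(0,c)$ density. For $|x|\le\log N$, the $(d+1)$st derivative in $x$ of $\phi_c(x-y)/\phi(x)$ is $O(\log^{d+1}N)/\phi(x)$, uniformly in $y$. Taylor's formula on each interval, together with $\psi''\perp\mathcal E$, yields

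$$\sup_y\Big|\int\psi''(x)\phi_c(x-y)\,dx\Big|\le C(N^{-\beta}\log N)^{d+1}\log N=O(N^{-2}).$$

Condition on $\mathcal F_a$, with $a<\tau$. This fixes $\psi''$. By (3.5), for free $i\ne j$ the pair $(X_i,X_j)$ is distributed as a Gaussian vector plus independent $N(0,c)$ noise in each coordinate. So $\psi''(X_i)\psi''(X_j)$ has conditional mean $O(N^{-4})$. For the diagonal terms we use $f_a\le4+(f_a-g^0)^2$. We obtain

$$E\big((A_a\psi'')^2\mid\mathcal F_a\big)\le\frac2N\int(\psi'')^2f_a\,d\gamma+O(N^{-4})\le\frac CN\big(\|\psi_a\|^2+\|f_a-g^0\|^2\big)+O(N^{-4}).$$

Lemma 3.3 and $1/N=o(\sigma_N^2)$ complete the proof of (4.6).

*Step 3: summation.* We have

$$h(\xi_1,\dots,\xi_k)-F^k(h)=\sum_{a<k}\psi_a(\xi_{a+1}).$$

On $\{a<\tau\}$, the conditional mean of $\psi_a(\xi_{a+1})$ given $X$ and $I_1,\dots,I_a$ is $A_a\psi_a$. The event $\{\tau<\infty\}$ is independent of $X$ and has probability $O(N^{-3})$. Taking conditional expectations given $X$ and summing (4.6) with the help of (4.5), we get

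$$U_N(h)-F^k(h)=\sqrt k\,\bar e_m\,E(\Psi\mid X)+o_P(\sqrt k\,\sigma_N),\qquad \Psi=\frac1{\sqrt k}\sum_{a<k}\langle\psi_a,e_m\rangle.\tag{4.7}$$

Here $\Psi$ is a nonrandom function of $G(\xi_1),\dots,G(\xi_k)$, and $\Psi^2\le\sum_a\|\psi_a\|^2$. Its second moment is bounded by (4.5). Under $F^{\otimes k}$ its second moment is at most 1 and its mean is $\sqrt k\,a_1(h)$.

Let $\Psi_R$ be $\Psi$ truncated at $\pm R$. Under both laws, $E|\Psi-\Psi_R|\le C/R$. For fixed $R$, apply Theorem 3.1, (4.3) and (1.3) to the symmetrization of $\Psi_R/R$. This gives $E(\Psi_R\mid X)=F^k(\Psi_R)+o_P(1)$. Letting $R\to\infty$, we conclude that

$$E(\Psi\mid X)=\sqrt k\,a_1(h)+o_P(1).$$

With (4.7), this proves (4.4). □

## 5. Proof of Theorem 1.2.

We begin with the spectral measure. The Cantor construction below is of a known type; compare Łaba and Pramanik (2009) and Shmerkin and Suomala (2017). We mix dilations of it to obtain the exact asymptotics that (1.1) requires.

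**LEMMA 5.1.** *For $0<D<1/2$ there is a symmetric probability measure $\mu$ on $[-1,1]$ such that $\hat\mu(j)\sim Cj^{-D}$ with $C>0$, and whose support can be covered by $O(N^{2D}\log^5N)$ intervals of length $1/N$.*

**PROOF.** Since $2D<1$, there are integers $K_i$ with

$$K_0=1,\qquad K_{i+1}/K_i\in\{1,2\},\qquad K_i\asymp2^{2Di}(i+1)^5.$$

We construct probability measures $\nu_i$, each uniform on $K_i$ dyadic intervals of length $2^{-i}$, starting from $[0,1]$. If $K_{i+1}=2K_i$, put $\nu_{i+1}=\nu_i$. Otherwise keep one half of each interval. In that case

$$\hat\nu_{i+1}(t)-\hat\nu_i(t)=K_i^{-1}\hat\chi(2^{-i}t)\sum_x\pm e^{\mathrm itx}.$$

Here $\chi=1_{[0,1/2)}-1_{[1/2,1)}$, the sum is over the left endpoints of the intervals, and the signs record which halves are kept.

The sum is a trigonometric polynomial in $2^{-i}t$ with $K_i$ terms and degree less than $2^i$. By the Salem–Zygmund inequality [Kahane (1985), Chapter 6], the signs can be chosen so that it is bounded by $C\sqrt{(i+1)K_i}$ for all real $t$. Also $|\hat\chi(t)|\le C\min(|t|,1/|t|)$. So the weak limit $\nu$ of the $\nu_i$ satisfies, for $t\ge2$,

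$$|\hat\nu(t)|\le\frac2t+C\sum_{i\ge0}\frac{2^{-Di}}{(i+1)^2}\min\Big(\frac t{2^i},\frac{2^i}t\Big)\le\frac C{t^D\log^2t}.\tag{5.1}$$

Let $s_l=e^{-\sqrt l}$, $l\ge0$. Let $\mu$ be the law of the product of three independent factors: a symmetric sign, a variable with law $\nu$, and a variable equal to $s_l$ with probability $s_l^D-s_{l+1}^D$. Writing $s^*=s_l$ for $s_{l+1}<s\le s_l$, we have

$$j^D\hat\mu(j)=D\int_0^jt^{D-1}\operatorname{Re}\hat\nu\big(j(t/j)^*\big)\,dt\ \longrightarrow\ D\int_0^\infty t^{D-1}\operatorname{Re}\hat\nu(t)\,dt.$$

This follows by dominated convergence from (5.1), since $1\le s^*/s\le e$ and $s^*/s\to1$ as $s\to0$. The limit is positive. Indeed, for $0<\varepsilon\le1$ and $0\le x\le1$,

$$\int_0^\infty t^{D-1}e^{-\varepsilon t}\cos(tx)\,dt=\Gamma(D)\operatorname{Re}(\varepsilon-\mathrm ix)^{-D}\ge2^{-D/2}\Gamma(D)\cos(\pi D/2),$$

and we may integrate against $\nu$ and let $\varepsilon\to0$.

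If $s_l\ge1/N$, the $l$th dilate of the support of $\nu$ is covered by $C(s_lN)^{2D}\log^5N$ intervals of length $1/N$. The remaining dilates lie in $[0,1/N]$. Since $\sum_ls_l^{2D}<\infty$, the covering bound follows. □

Let $(X_j)$ have spectral measure $\mu$, and let $G$ be regular. Since $r(j)\to0$, we have $\rho=\sup_{j\ge1}|r(j)|<1$. In the definition of regularity take $l=\lceil A\log_2N\rceil$, where $A=3(1+\rho)/(1-\rho)$. The cells then have $F$-measure at most $N^{-A}\le N^{-3}$, and the number of jumps is at most $N^b$ for some constant $b$. Let $S_N$ be the set of cells visited by $Y_1,\dots,Y_N$.

**LEMMA 5.2.** *There is a nonrandom family $\mathcal S$ of $N$-element sets of cells such that*

$$P(S_N\in\mathcal S)\to1,\qquad\log|\mathcal S|=O(N^{2D}\log^7N).$$

**PROOF.** Gaussian hypercontractivity gives $P(X_i\in B,X_j\in B)\le\gamma(B)^{2/(1+\rho)}$ for $i\ne j$ and every Borel set $B$. So $Y_i$ and $Y_j$ share a cell with probability at most $N^{-3}$, and $P(|S_N|=N)\to1$.

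Let $d=\lceil\log N\rceil$. Let $\mathcal V\subset\mathbf R^N$ be spanned by the real and imaginary parts of the vectors $(j^qe^{\mathrm ij\lambda_0})_{j\le N}$, where $0\le q<d$ and $\lambda_0$ runs over the centers of the intervals in Lemma 5.1. Then $\dim\mathcal V=O(N^{2D}\log^6N)$.

By Taylor's formula, for $\lambda$ in the support of $\mu$ the vector $(e^{\mathrm ij\lambda})_{j\le N}$ lies within $\sqrt N/d!$ of the complexification of $\mathcal V$. Put $\mathbf X=(X_1,\dots,X_N)$. Integrating over $\lambda$ gives

$$E\operatorname{dist}(\mathbf X,\mathcal V)^2\le N/(d!)^2,$$

which decays faster than any power of $N$.

With probability tending to 1, therefore, $|\mathbf X|\le N$, $\operatorname{dist}(\mathbf X,\mathcal V)\le N^{-b-3}$, and no $X_j$ lies within $N^{-b-2}$ of a jump. Take an $N^{-b-3}$-net of the ball of radius $N$ in $\mathcal V$, with at most $(3N^{b+4})^{\dim\mathcal V}$ points. On the event just described, the step function assigns the same cells to the coordinates of $\mathbf X$ as to those of some net point. Let $\mathcal S$ consist of the $N$-element sets of cells arising from net points. □

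We now construct the kernel. It first guesses $S_N$ from its arguments, by the Occam's razor argument of Blumer et al. (1987). It then applies a function that is insensitive to small errors in the guess, the minimum hash of Broder (1997).

Fix an ordering of $\mathcal S$. For $y_1,\dots,y_k$, let $\hat S$ be the first member of $\mathcal S$ containing all their cells, if there is one. Put $\eta=(\log N)^{-1/2}$.

Condition on a sample with $S_N\in\mathcal S$, and let $y_1,\dots,y_k$ be a uniformly chosen subsample. Then $\hat S$ exists. A set $S$ with $|S\cap S_N|\le(1-\eta)N$ contains all the cells of the subsample with probability at most $(1-\eta)^k$. By Lemma 5.2 and the lower bound on $k$, we have $|\mathcal S|e^{-\eta k}\to0$. Hence

$$P\big(\hat S\text{ exists and }|\hat S\cap S_N|>(1-\eta)N\big)\to1.\tag{5.2}$$

Give each cell $z$ a priority, uniform on $[0,1]$, and a label $\vartheta_z$ with law $\pi$. Choose all of these independently of each other and of everything else. For a nonempty set $S$ of cells, let $z(S)$ be its cell of least priority. Define the symmetric kernel

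$$h_N(y_1,\dots,y_k)=\vartheta_{z(\hat S)},$$

with $h_N=0$ if $\hat S$ does not exist.

For two $N$-element sets with $|S\cap S'|>(1-\eta)N$,

$$P\big(z(S)\ne z(S')\big)=1-\frac{|S\cap S'|}{|S\cup S'|}\le2\eta.$$

Let $E_X$ denote expectation with the priorities and labels held fixed. Since $U_N(h_N)$ is the average of $h_N$ over subsamples, (5.2) shows that

$$E_X\big|U_N(h_N)-\vartheta_{z(S_N)}\big|\to0\tag{5.3}$$

in mean over the priorities and labels.

Next let $f$ and $g$ be continuous functions bounded by 1. Then

$$E_X\big[f(\vartheta_{z(S_N)})g(W_N)\big]=\sum_zf(\vartheta_z)\,E_X\big[g(W_N);\ z(S_N)=z\big].$$

Given the priorities, this is a sum of independent terms. Its mean is $\int f\,d\pi\cdot Eg(W_N)$, and its variance is at most $\max_zP(z\in S_N)\le N^{-2}$. Thus

$$E_X\big[f(\vartheta_{z(S_N)})g(W_N)\big]\to\int f\,d\pi\cdot Eg(W),\tag{5.4}$$

again in mean over the priorities and labels.

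Take a countable convergence-determining family of pairs $(f,g)$. Add the absolute errors in (5.4), with summable positive weights, to the left side of (5.3). The sum has mean tending to 0. So for each $N$ we can fix the priorities and labels in such a way that the sum tends to 0. The resulting nonrandom kernels satisfy $(U_N(h_N),W_N)\to(\vartheta,W)$ in law.

Finally, $h_N$ vanishes unless the cells of all its arguments belong to one member of $\mathcal S$. A union of $N$ cells has $F$-measure at most $N^{-2}$. It has $\tilde F_N$-measure at most $3N^{-2}$ by (3.2), and $|J|$-measure at most $N^{-1}$ by the Cauchy–Schwarz inequality. On $\{|\bar e_m|\le1\}$, an event whose probability tends to 1, each of $F^k(h_N)$, $(F+\bar e_mJ)^k(h_N)$ and $\tilde F_N^k(h_N)$ is therefore bounded in absolute value by $|\mathcal S|(2/N)^k$. This tends to 0. □
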